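# Piecewise-Linear Coordinates for the Eigenvalues of Linear Dynamical Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Apart from its readout, a reachable single-input linear dynamical system is determined by its $n$ eigenvalues. The known ways of encoding these in $n$ real weights omit systems, create local minima, or require root finding. We give one, called the tilt parameterization, which has none of these defects. First, we show that a piecewise-linear analogue of Vieta's formulas is a bijection from the spectra of real $n\times n$ matrices onto $\mathbb R^n$. It can be inverted exactly in $O(n\log n)$ operations. Next, we show that it is bi-Lipschitz for the matching distance, with distortion below $5n^2$, even where eigenvalues collide. Finally, we show that every bijective parameterization has distortion at least $2n/\pi$. The resulting layer has explicit eigenvalues, represents every reachable single-input system once, and has the same local minima as the canonical form, for every loss.

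## 1 Introduction

Kaul [2020] builds fast recurrent layers from single-input, multiple-output (SIMO) linear dynamical systems (LDS). These layers are run by parallel scans, which take the eigenvalues of the transition matrix as input. The eigenvalues must therefore be produced from real weights. This is awkward, because some of them are real, the others form conjugate pairs, and the split is not known before training.

The appendix of that paper proposes a "hinge", which lets two real eigenvalues meet and turn into a conjugate pair. For $n=2$ it is ideal: it is piecewise linear, and it represents every spectrum exactly once. For larger $n$, the eigenvalues are assigned to separate hinges. Two eigenvalues from different hinges may meet, but they cannot leave the real axis together. We show that this traps training. The coefficients of the characteristic polynomial avoid the problem. However, recovering eigenvalues from them requires root finding, and a change of $\epsilon$ can move the eigenvalues by $\epsilon^{1/n}$.

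This paper asks: **is there a single hinge for all $n$ eigenvalues?** We want $n$ unconstrained weights which represent each spectrum once, and which determine it by a cheap, well-conditioned, piecewise-linear rule. The answer is yes, for every $n$.

| Parameterization | Covers all spectra | One-to-one | Adds local minima | Eigenvalues are |
|---|---|---|---|---|
| Hinge ($n\ge3$) | yes | no | yes | piecewise linear |
| Coefficients | yes | yes | no | roots; not Lipschitz |
| Tilt (this paper) | yes | yes | no | piecewise linear |

**Summary of Main Ideas**. A decreasing list of weights is read as a list of real eigenvalues. Any other list is tilted, by adding a multiple of a decreasing ramp, until it just becomes sorted. At that moment, two neighboring entries are equal. Their common value is the real part of a conjugate pair, and the amount of tilt gives the imaginary part. We delete the two entries, undo the tilt, and repeat. Since any two neighbors may be paired, no eigenvalue has a fixed partner.

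It is not evident that this procedure is continuous, or that its errors stay polynomial over $n/2$ rounds. We find a closed form for its inverse, as a difference of maxima over subsets. We then show that the deleted pairs are nested, so errors add along a forest instead of multiplying.

**Outline**. Section 2 reviews spectra and exhibits the trap. Section 3 gives the construction, and Section 4 bounds its conditioning from both sides. Section 5 turns it into a layer. Proofs are in the appendix.

## 2 Spectra of SIMO LDS

### 2.1 Canonical Form and Matching Distance

A SIMO LDS evolves by $s_{t+1}=As_t+Bx_t$, with $s_t\in\mathbb R^n$ and $x_t\in\mathbb R$, and it outputs $y_t=Cs_t$. Feedthrough and bias terms play no role here. If the LDS is reachable, a unique change of basis puts it in the following canonical form. $B$ is the last standard basis vector. $A$ has ones on the superdiagonal, last row $(-a_0,\ldots,-a_{n-1})$, and zeros elsewhere. Its characteristic polynomial is $\chi(z)=z^n+\sum_{k<n}a_kz^k$. Every pair $(a,C)$ occurs.

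Let $\Sigma_n$ be the set of multisets of $n$ complex numbers which are invariant under conjugation. These are the spectra of real $n\times n$ matrices. Repeated and zero eigenvalues are allowed. For $1\le p\le\infty$, the matching distance is

$$d_p(\lambda,\mu)=\min_{\pi\in S_n}\big\|(\lambda_k-\mu_{\pi(k)})_{k\in[n]}\big\|_p .$$

The default is $p=\infty$. The map $\lambda\mapsto a$ is a homeomorphism from $\Sigma_n$ onto $\mathbb R^n$ [Ćurgus and Mascioni, 2006].

**Definition 1** (Chart). *A chart is a homeomorphism $\Lambda:\mathbb R^n\to\Sigma_n$. Given a norm on $\mathbb R^n$ and a distance $d_p$, its distortion is the product of the Lipschitz constants of $\Lambda$ and $\Lambda^{-1}$.*

The coefficients form a chart. For $n\ge2$ its distortion is infinite, as $z^n-\epsilon$ shows.

### 2.2 Separate Hinges Create Local Minima

A hinge sends $(\alpha,\omega)$ to $\{\alpha,\alpha+\omega\}$ if $\omega\ge0$, and to $\{\alpha\pm\omega\mathrm i\}$ otherwise. The hinge parameterization uses $\lfloor n/2\rfloor$ of these. If $n$ is odd, we add one free real eigenvalue.

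Consider fitting a single-output LDS to a target of the same size. Let $G_t=CA^{t-1}B$ be its impulse response, and let $G^*_t$ be the target's. After $T$ steps of white-noise input, the mean squared output error is

$$L=\sum_{t=1}^T(G_t-G_t^*)^2. \tag{1}$$

**Proposition 1.** *Let $n\ge3$ and $T\ge2n$. There is a nonempty open set of stable targets, with distinct nonzero eigenvalues, for which the following holds. As a function of the hinge weights and $C$, the loss (1) has a local minimum of positive value. The corresponding system is not a local minimum in the coordinates $(a,C)$.*

**Related Work**. Similar traps occur in other factored representations of polynomials. See Nayeri and Jenkins [1989] on the error surfaces of factored adaptive filters, and Kohn et al. [2022] on linear convolutional networks. Levin et al. [2025] relate the preservation of local minima to openness of the parameterization. Diagonal state-space models commonly fix the number of conjugate pairs [Gu et al., 2022, Orvieto et al., 2023], which omits an open set of spectra. Hardt et al. [2018] and Parnichkun et al. [2024] train the coefficients directly. Partial autocorrelations are global coordinates for stable polynomials [Barndorff-Nielsen and Schou, 1973], but they too leave the roots implicit and non-Lipschitz.

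## 3 All Spectra from $n$ Parameters in $O(n\log n)$ Time

Vieta's formulas obtain the $j$th coefficient by summing over subsets of $j$ eigenvalues. We maximize over subsets instead, and charge for the cut between a subset and its complement.

Let $P=\{(\alpha_k,\beta_k)\}_{k\in[m]}$ be a multiset of points in the plane. Call $\beta_k$ the *height* of the $k$th point. For $0\le j\le m$, define

$$\tau_j(P)=\max_{S\subseteq[m],\ |S|=j}\Big[\sum_{k\in S}\alpha_k-\sum_{k\in S,\ l\notin S}\max(\beta_k,\beta_l)\Big],\qquad E(P)=(\tau_j-\tau_{j-1})_{j\in[m]}. \tag{2}$$

A spectrum $\lambda\in\Sigma_n$ is encoded as

$$\Theta(\lambda)=E\big(\{(\operatorname{Re}\lambda_k,\ |\operatorname{Im}\lambda_k|/n)\}_{k\in[n]}\big).$$

The factor $1/n$ only matters for conditioning. If all the eigenvalues are real, $\Theta$ sorts them. In general, the entries of $\Theta(\lambda)$ sum to the trace.

**Proposition 2.** *$\Theta$ is a bijection from $\Sigma_n$ onto $\mathbb R^n$. Its inverse $\Lambda$ is computed by Figure 1, regardless of how ties are broken. The eigenvalues are linear in $\theta$ on each of finitely many polyhedral cones covering $\mathbb R^n$. They can be computed in $O(n\log n)$ additions, comparisons, and multiplications by rational constants. Inside each cone, backpropagation has the same cost.*

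> Start with the list $\theta\in\mathbb R^n$. Let $m$ denote its current length.
>
> 1. If $\theta_1\ge\cdots\ge\theta_m$, or the list is empty, output its entries as real eigenvalues and stop.
> 2. Choose $j$ maximizing $\theta_{j+1}-\theta_j$. Set
> $$\beta=\tfrac12(\theta_{j+1}-\theta_j),\qquad \alpha=\theta_j+(m+1-2j)\beta .$$
> Output the eigenvalues $\alpha\pm n\beta\,\mathrm i$.
> 3. Delete $\theta_j$ and $\theta_{j+1}$. Add $2\beta$ to the entries on their left, and subtract $2\beta$ from those on their right. Return to step 1.

Figure 1: The tilt parameterization $\Lambda$. On input $(0,2,1,0)$, the first round outputs $3\pm4\mathrm i$. It leaves the list $(-1,-2)$, whose entries are the other two eigenvalues.

For $n=2$, this is a centered hinge: $\Lambda(\theta)$ is $\{\theta_1,\theta_2\}$ if $\theta_1\ge\theta_2$, and $\{\frac12(\theta_1+\theta_2)\pm(\theta_2-\theta_1)\mathrm i\}$ otherwise.

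The link between (2) and Figure 1 is the ramp $v^m=(m-1,m-3,\ldots,1-m)$. Call $E(P)+hv^m$ the *list of $P$ at tilt $h$*. At the right tilt, adding a point to $P$ is one step of insertion sort.

**Lemma 1** (Insertion). *Suppose all heights in $P$ are at most $h$.*

*(a) The list of $P$ at tilt $h$ is nonincreasing. It is strictly decreasing if all heights are less than $h$.*

*(b) For any $\alpha$, the list of $P\cup\{(\alpha,h)\}$ at tilt $h$ is obtained from it by inserting $\alpha$ in sorted position.*

**Related Work**. The mechanism is borrowed from box-ball systems, surveyed by Inoue et al. [2012]. There, the Kerov–Kirillov–Reshetikhin bijection converts an unordered collection of integer pairs, describing solitons, into an ordered configuration. Kuniba et al. [2007] express that bijection through differences of maxima over subsets, called ultradiscrete tau functions. Equation (2) is modeled on such formulas, and deleting adjacent pairs is also familiar in that theory. To our knowledge, the extension to spectra with a varying number of real eigenvalues is new, as are the metric estimates below.

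## 4 Conditioning

### 4.1 Upper Bound: Nested Pairs

The tilt parameterization is a chart, and its distortion is polynomial.

**Proposition 3.** *For all $\theta,\theta'\in\mathbb R^n$ and $1\le p\le\infty$,*

$$\tfrac13\,\|\theta-\theta'\|_p\ \le\ d_p\big(\Lambda(\theta),\Lambda(\theta')\big)\ \le\ \sqrt2\,n^2\,\|\theta-\theta'\|_p .$$

No separation between eigenvalues is assumed, and the two spectra may have different numbers of real eigenvalues.

The proof uses an explicit description of the linear pieces. Call $P$ *admissible* if its heights are nonnegative and each point of positive height has even multiplicity. These are exactly the multisets which arise from spectra. A *pattern* is a collection of disjoint pairs of positions in $[m]$ such that the positions between the two ends of any pair are filled by complete pairs.

**Lemma 2.** *The points of any $P$ can be numbered so that $\theta=E(P)$ satisfies*

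$$\theta_k=\alpha_k+\sum_{l<k}\max(\beta_k,\beta_l)-\sum_{l>k}\max(\beta_k,\beta_l). \tag{3}$$

*If $P$ is admissible, the numbering can also be chosen to fit some pattern. This means that paired points are equal, unpaired points have height zero, and points enclosed by a pair are at least as high as that pair.*

### 4.2 Lower Bounds

No chart has distortion independent of $n$.

**Proposition 4.** *For any norm on $\mathbb R^n$, every chart has distortion at least $\frac2\pi n^{1-1/p}$ with respect to $d_p$.*

Thus, for $d_\infty$, the optimal distortion lies between $2n/\pi$ and $3\sqrt2\,n^2$.

Figure 1 outputs a continuously varying multiset, but the order of its output can jump. For $n\geq 3$, this cannot be avoided. In particular, no ReLU network can list the eigenvalues of a chart, as the hinge does for $n=2$.

**Proposition 5.** *If $n\ge3$, no chart has the form $\theta\mapsto\{\lambda_1(\theta),\ldots,\lambda_n(\theta)\}$ with each $\lambda_k$ continuous.*

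### 4.3 Complex Spectra

Some layers drop the requirement that $A$ be real. Their spectra are arbitrary multisets of $N$ points in the plane. The same estimates apply to them. Run Figure 1 with $n=2N$, but continue until the list is empty, allowing $\beta\le0$. In each round, output the single point $\alpha+n\beta\,\mathrm i$.

**Proposition 6.** *This defines a bijection from $(\mathbb R^{2N},\|\cdot\|_p)$ onto the $N$-point multisets of $\mathbb C$. Its distortion with respect to $d_p$ is less than $17N^2$.*

**Related Work**. Proposition 5 is the classical monodromy obstruction to labeling roots. Bi-Lipschitz embeddings of multisets are studied in invariant learning. For $N$ planar points, Dym et al. [2025] give such embeddings in dimension $4N-2$. They obtain quadratic distortion using more dimensions, and they note the remaining gap to the necessary dimension $2N$. Proposition 6 attains dimension $2N$ with quadratic distortion. Its embedding is also onto, which is what permits unconstrained training.

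## 5 The Tilt Parameterization as a Layer

The layer has weights $\theta$ and $C$. The readout $C$ acts on the canonical state, so the order of the eigenvalues does not affect the output.

**Proposition 7.** *The map $(\theta,C)\mapsto(a,C)$ is a homeomorphism. Hence, for any loss, the local minima in the two coordinate systems correspond one-to-one, as do the connected components of sublevel sets. Starting from the zero state, all $T$ states can be computed in $O(n\log T+n\log n)$ time on $T$ processors. For almost every $\theta$, backpropagation through them has the same cost.*

Kaul [2020] obtains $O(n\log T+n^2)$ time for distinct, nonzero eigenvalues. We use the standard cascade realization in place of diagonalization, so eigenvalues may collide during training.

**Stability**. Apply $z\mapsto z/\sqrt{1+|z|^2}$ to each output of Figure 1. This map is a 1-Lipschitz homeomorphism onto the open unit disc, and it commutes with conjugation. The weights then represent every strictly stable, reachable SIMO LDS exactly once, and the correspondence of Proposition 7 holds on that class.

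**Initialization**. Any distribution of spectra can be used. Sample $\lambda$, then compute $\Theta(\lambda)$ by inserting its points in order of height, using Lemma 1.

## 6 Conclusion and Future Work

The hinge extends to any number of eigenvalues. Explicit, Lipschitz eigenvalues are compatible with a one-to-one parameterization of all reachable SIMO LDS.

We have not determined the optimal distortion: a factor of order $n$ separates Propositions 3 and 4. The quadratic bound is tight for our chart (Section 7.5), so any improvement needs a different construction. Preserving local minima does not remove those which the loss already has, nor does it give a convergence rate. We have not evaluated the layer empirically. Finally, Proposition 5 leaves open whether a many-to-one ReLU parameterization can preserve local minima for every $n$.

## 7 Appendix

### 7.1 Proof of Proposition 1

*Proof.* In canonical form, $\sum_{t\ge1}G_tz^{-t}=c(z)/\chi(z)$, where $c(z)=\sum_{k<n}C_{k+1}z^k$. Write $G=(G_1,\ldots,G_T)$. We need two standard facts about systems with $c$ and $\chi$ coprime.

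First, $G$ determines $(a,C)$. If $\tilde c/\tilde\chi$ has the same $G$, then the polynomial $c\tilde\chi-\tilde c\chi$ is $O(z^{2n-T-1})$ at infinity, so it vanishes. Coprimality gives $\tilde\chi=\chi$ and $\tilde c=c$.

Second, the derivative of $(a,C)\mapsto G$ is injective. By the same degree count, a direction in its kernel satisfies $\dot c\chi-c\dot\chi=0$. Since $\deg\dot\chi<n$, it is zero.

Choose hinge weights with every $\omega>0$ and all eigenvalues in $(0,1)$. Make the eigenvalues distinct, except that two from different blocks coincide. (A block is a hinge or the free eigenvalue.) Take $c=1$. Call this system $(a^0,C^0)$, with response $G^0$.

When $G^*=G^0$, the second fact makes the Hessian of $L$ positive definite at $(a^0,C^0)$. By continuity, there are a convex open neighborhood $U$ of $(a^0,C^0)$ and an $\eta_0>0$ such that $L$ is strictly convex on $U$ whenever $\|G^*-G^0\|_2<\eta_0$.

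Only finitely many hinge weights produce a given spectrum. By the first fact, we can therefore choose a closed ball $K$ around the chosen weights and $C^0$ with three properties: its systems lie in $U$, their eigenvalues are real, and only its center has response $G^0$. Choose $0<\eta<\eta_0$ so that $\|G-G^0\|_2\ge3\eta$ on the boundary of $K$.

Consider the coprime, stable targets in $U$ with $\|G^*-G^0\|_2<\eta$, whose eigenvalues are distinct, nonzero, and not all real. They form an open set. It is nonempty, since the double eigenvalue can be split into a nearby conjugate pair.

For such a target, $L<\eta^2$ at the center of $K$, and $L>4\eta^2$ on its boundary. So the minimum over $K$ is attained in the interior. It is positive by the first fact, because no system in $K$ has a nonreal eigenvalue. In the coordinates $(a,C)$, strict convexity makes the target the only local minimum in $U$. $\square$

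### 7.2 Proof of Lemma 1

*Proof.* The first $j$ entries of $v^m$ sum to $j(m-j)$. This is the number of terms in the cut in (2). So the first $j$ entries of the list at tilt $h$ sum to

$$\sigma_j(P)=\max_{|S|=j}\Big[\sum_{k\in S}\alpha_k+\sum_{k\in S,\ l\notin S}\big(h-\max(\beta_k,\beta_l)\big)\Big].$$

Any term of the second sum which involves a point of height $h$ is zero. Distinguishing whether the new point belongs to $S$,

$$\sigma_j\big(P\cup\{(\alpha,h)\}\big)=\max\big(\sigma_j(P),\ \sigma_{j-1}(P)+\alpha\big),$$

where $\sigma_{-1}(P)=\sigma_{m+1}(P)=-\infty$. Suppose the list of $P$ is nonincreasing. Then $\sigma_j(P)$ is the sum of its $j$ largest entries. The right side is therefore the sum of the $j$ largest entries after $\alpha$ is added. Thus (a) for $P$ implies (b) for $P$.

We prove (a) by induction on $m$, the empty case being trivial. Let $h_0$ be the largest height in $P$. Remove a point of that height, and apply (a) and (b) to the remainder at tilt $h_0$. This shows that $E(P)+h_0v^m$ is nonincreasing. Now add $(h-h_0)v^m$, and note that $v^m$ is strictly decreasing. $\square$

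### 7.3 Proof of Proposition 2

*Proof.* The map $\lambda\mapsto\{(\operatorname{Re}\lambda_k,|\operatorname{Im}\lambda_k|/n)\}$ is a bijection from $\Sigma_n$ to the admissible multisets of size $n$. So it suffices to show that each $\theta\in\mathbb R^m$ equals $E(P)$ for exactly one admissible $P$. Define

$$H(\theta)=\max\Big(0,\ \max_j\tfrac12(\theta_{j+1}-\theta_j)\Big),$$

with $H=0$ when $m\le1$. This is the least $h\ge0$ for which $\theta+hv^m$ is nonincreasing.

*The largest height.* Let $P$ be nonempty and admissible, with largest height $\beta$. Lemma 1(a) gives $H(E(P))\le\beta$. If $\beta>0$, some point of that height occurs twice. By Lemma 1(b), the list at tilt $\beta$ then has two equal neighbors, so no smaller tilt sorts it. In either case,

$$H(E(P))=\beta. \tag{4}$$

We now induct on $m$. If $H(\theta)=0$, then (4) forces all heights to be zero. On such multisets $E$ sorts the $\alpha_k$, so $P=\{(\theta_k,0)\}$ is the unique solution.

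Otherwise, let $\beta=H(\theta)$, and let $j$ be any index attaining it. The list $\varphi=\theta+\beta v^m$ is nonincreasing, and

$$\varphi_j=\varphi_{j+1}=\alpha:=\theta_j+(m+1-2j)\beta .$$

Delete these two entries to obtain $\varphi'$, and set $\theta'=\varphi'-\beta v^{m-2}$. This is step 3 of Figure 1: entries on the left gain $2\beta$, and entries on the right lose $2\beta$. Since $\varphi'$ is nonincreasing, $H(\theta')\le\beta$.

*Existence.* By induction, $\theta'=E(P')$ for a unique admissible $P'$. Its heights are at most $\beta$, by (4). Add two copies of $(\alpha,\beta)$ to form $P$. By Lemma 1(b), applied twice, the list of $P$ at tilt $\beta$ is $\varphi$. Hence $E(P)=\theta$.

*Uniqueness.* Let $Q$ be admissible with $E(Q)=\theta$. Its largest height is $\beta$, by (4). By Lemma 1, its points of smaller height have a strictly decreasing list at tilt $\beta$. Inserting the first coordinates of its points of height $\beta$ into that list gives $\varphi$. The value $\alpha$ is repeated in $\varphi$, so at least one copy was inserted. Thus $(\alpha,\beta)\in Q$, and by admissibility it occurs twice. Removing two copies leaves an admissible $Q'$ with $E(Q')=\theta'$, by Lemma 1(b). Hence $Q'=P'$ and $Q=P$. The argument holds for every maximizing $j$, so ties do not matter.

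*Running time.* Store the surviving positions in a linked list, and the differences between neighbors in a heap. Step 3 removes at most three differences and creates at most one. The rest are unchanged, because both of their entries shift equally. Index the entries by their original positions. The shifts are then two range additions, and the current rank $j$ is a prefix count. Fenwick trees support these operations, and the retrieval of a current entry, in $O(\log n)$ time [Fenwick, 1994]. There are at most $n/2$ rounds, followed by at most $n$ retrievals.

Once the outcomes of the comparisons are fixed, the algorithm is a sequence of $O(n\log n)$ linear operations on $\theta$. Each comparison is a homogeneous linear inequality. This gives the polyhedral cones, and transposing the operations gives backpropagation. $\square$

### 7.4 Proof of Lemma 2

*Proof.* Build $P$ in order of nondecreasing height. Before adding a point, raise the tilt to its height, and then insert it as in Lemma 1(b). Associate each point with the entry inserted for it, and number the points by their current positions. We claim that entry $k$ at the current tilt $h$ is always

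$$\alpha_k+\sum_l\operatorname{sgn}(l-k)\big(h-\max(\beta_k,\beta_l)\big).$$

Raising $h$ preserves this formula, because $\sum_l\operatorname{sgn}(l-k)=v^m_k$. Insertion also preserves it, because each term involving the new point is zero. Subtracting $hv^m$ gives (3).

If $P$ is admissible, insert the points of height zero first. Insert the others two equal copies at a time, in adjacent positions, and pair those copies. Anything later placed between them is a complete pair of at least their height. $\square$

### 7.5 Proof of Proposition 3

We use an elementary gluing fact. Suppose a normed space is covered by finitely many closed sets, and a map $f$ into a metric space is $M$-Lipschitz on each. Then $f$ is $M$-Lipschitz. Indeed, a small neighborhood of $x$ meets only the sets which contain $x$. So $d(f(x),f(y))\le M\|x-y\|$ for all $y$ near $x$, and this local bound extends along segments.

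Below, $\delta$ denotes the difference between corresponding quantities for two inputs.

*Proof of the left inequality.* Regard $E$ as a function on all of $(\mathbb R^2)^n$. It is continuous by (2). For each numbering, the inputs satisfying (3) form a closed set, and these sets cover the space by Lemma 2. Within one of them,

$$|\delta\theta_k|\le|\delta\alpha_k|+n|\delta\beta_k|+\|\delta\beta\|_1 .$$

Since $n^{1/p}\|\delta\beta\|_1\le n\|\delta\beta\|_p$,

$$\|\delta\theta\|_p\le\|\delta\alpha\|_p+2n\|\delta\beta\|_p. \tag{5}$$

By gluing, (5) holds for all pairs of inputs. Now match two spectra optimally. The matching need not respect conjugation, since (5) does not require admissibility. Both $|\delta\alpha_k|$ and $n|\delta\beta_k|$ are at most $|\delta\lambda_k|$. So the right side of (5) is at most $3d_p$. $\square$

*Proof of the right inequality.* Fix a pattern. Let $K$ be the closed set of numbered admissible multisets which fit it and satisfy (3). For pairs $e$ and $f$ of the pattern, write $f\prec e$ if $e$ encloses $f$. This makes the pairs into a forest.

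For $e=(k,k')$ with $k<k'$, let $\beta_e$ be its height, and set $g_e=(\theta_{k'}-\theta_k)/2$. Subtract the two instances of (3). The terms outside $[k,k']$ cancel, and each enclosed point is at least as high as $e$. This leaves

$$g_e=\beta_e+2\sum_{f\prec e}\beta_f .$$

Let $W_e=\sum_{f\preceq e}\beta_f$. Then

$$W_e=g_e-\sum_{f\text{ child of }e}W_f,\qquad \beta_e=g_e-2\sum_{f\text{ child of }e}W_f. \tag{6}$$

Compare two elements of $K$. By induction from the leaves, the first identity gives $|\delta W_e|\le\sum_{f\preceq e}|\delta g_f|$. Distinct pairs occupy disjoint positions, so the second identity gives

$$|\delta\beta_e|\le2\sum_{f\preceq e}|\delta g_f|\le\|\delta\theta\|_1 .$$

Unpaired points have height zero. Solving (3) for $\alpha_k$ now yields

$$|\delta\alpha_k|\le|\delta\theta_k|+(n-1)\|\delta\theta\|_1\le n\|\delta\theta\|_1 .$$

Match the eigenvalues by position, giving the left end of each pair the nonnegative imaginary part. Then

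$$|\delta\lambda_k|\le\sqrt2\,n\|\delta\theta\|_1\quad\text{for every }k. \tag{7}$$

Therefore $d_p\le\sqrt2\,n^{1+1/p}\|\delta\theta\|_1\le\sqrt2\,n^2\|\delta\theta\|_p$ on $E(K)$.

These bounds also show that a convergent sequence in $E(K)$ comes from a Cauchy sequence in $K$. Since $K$ is closed and $E$ is continuous, $E(K)$ is closed. As the pattern varies, the sets $E(K)$ cover $\mathbb R^n$, by Proposition 2 and Lemma 2. Gluing finishes the proof. $\square$

**Tightness for this chart**. Let $n=2N$. Take purely imaginary pairs with heights $0<\beta_1<\cdots<\beta_N$. Each is inserted in the middle of the list, so the forest is a chain. The two entries of $\theta$ belonging to pair $r$ are $\mp g_r$. For small $\epsilon>0$, perturb the heights so that $\delta W_r=(-1)^r(N+1-r)\epsilon$. By (6), $\|\delta\theta\|_\infty=\epsilon$ and $|\delta\beta_1|=(n-1)\epsilon$. So an eigenvalue moves by $n(n-1)\epsilon$. On sorted lists, $\Lambda$ is an isometry. Its distortion for $p=\infty$ is therefore at least $n(n-1)$.

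### 7.6 Proof of Proposition 4

*Proof.* Let a chart and its inverse have Lipschitz constants $M$ and $M'$. Let $\lambda^\pm$ be the roots of $z^n\pm1$, and let $\theta^\pm$ be their parameters. Rotation by $\pi/n$ matches these spectra, so $\|\theta^+-\theta^-\|\le M'\pi n^{1/p-1}$.

Along the segment from $\theta^-$ to $\theta^+$, the real coefficient $a_0$ changes sign. So some $\theta$ on the segment has a zero eigenvalue. Its spectrum is at distance at least 1 from each of $\lambda^\pm$. Thus

$$2\le M\big(\|\theta-\theta^+\|+\|\theta-\theta^-\|\big)=M\|\theta^+-\theta^-\|\le MM'\pi n^{1/p-1}.\qquad\square$$

### 7.7 Proof of Proposition 5

*Proof.* Composing with the inverse of the chart would make each $\lambda_k$ a continuous function on $\Sigma_n$. Consider the following loop, during which $n-3$ eigenvalues stay at distant real values. Begin with $\{-1,0,1\}$. Merge $0$ and $1$, and open them into a conjugate pair. Carry the pair leftward over $-1$, and close it at $-2$. Separate it into $-3$ and $-2$. Finally, translate all three eigenvalues by 2.

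The eigenvalue starting at $-1$ is simple throughout, so the label it carries cannot change. It ends at $1$. That label thus takes two different values at the same spectrum, a contradiction. $\square$

### 7.8 Proof of Proposition 6

*Proof.* Encode each point $z$ as two copies of $(\operatorname{Re}z,\operatorname{Im}z/n)$. Redefine admissibility to mean that every multiplicity is even, with heights of either sign. Lemma 1 and equations (3) and (5) place no restriction on the heights.

In Section 7.3, replace $H$ by $\max_j\frac12(\theta_{j+1}-\theta_j)$, and use the empty list as the only base case. Equation (4) still holds, because the highest point is always doubled. The existence and uniqueness arguments are unchanged. Lemma 2 and the proof of (7) then apply with no unpaired positions.

Doubling the points multiplies $\ell_p$ differences by $2^{1/p}$. So (5) gives $\|\delta\theta\|_p\le3\cdot2^{1/p}d_p$. Applying (7) to $N$ points and gluing gives $d_p\le2^{-1/p}\sqrt2\,n^2\|\delta\theta\|_p$. The product of the constants is $12\sqrt2\,N^2<17N^2$. $\square$

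### 7.9 Proof of Proposition 7

*Proof.* The map $\theta\mapsto\lambda$ is a homeomorphism by Propositions 2 and 3, and so is $\lambda\mapsto a$. Homeomorphisms preserve local minima and connected components.

To run the system, compute $\lambda=\Lambda(\theta)$ and set $u^{(0)}=x$. For $k=1,\ldots,n$, compute

$$u^{(k)}_t=\lambda_ku^{(k)}_{t-1}+u^{(k-1)}_t$$

with zero initial conditions. Since $\prod_k(1-\lambda_kq)=1+\sum_{k<n}a_kq^{n-k}$, the sequence $u=u^{(n)}$ satisfies

$$u_t=x_t-\sum_{k<n}a_ku_{t-n+k}.$$

The canonical state is therefore $s_t=(u_{t-n},\ldots,u_{t-1})$. A scalar first-order linear recurrence of length $T$ can be evaluated and differentiated in $O(\log T)$ time on $T$ processors [Martin and Cundy, 2018]. There are $n$ such recurrences, and Proposition 2 contributes $O(n\log n)$. The boundaries of its cones have measure zero. $\square$
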